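\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Feedback}{\textsc{Feedback}}
\DeclareMathOperator{\supp}{supp}

\title{How Many Rounds of Proposals Does\\ Proportional Participatory Budgeting Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much proportionality is lost in participatory budgeting when knowledge of the projects is dispersed and each participant can propose only a bounded number of them. We assume additive utilities, projects that cost at least a $1/k$ fraction of the budget, and cooperative proposers who know how the electorate values the projects they are aware of. The loss is a factor $\alpha$ such that no group can more than double the utility of all its members with $1/\alpha$ of its share of the budget, using projects known to anyone. For every fixed number $r$ of proposal rounds, the best achievable loss is $\Theta(k^{1/(r+1)})$. The customary format, one round of proposals followed by a vote, thus loses a factor of order $\sqrt{k}$, whichever rules it uses and even with approval utilities. For a constant loss, $\Theta(\log k)$ rounds of simultaneous proposals are necessary and sufficient, independently of the numbers of participants and projects.
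\end{abstract}

\section{Introduction}

The theory of participatory budgeting (PB) offers strong guarantees of proportionality. Nearly all of them are relative to the ballot, and say nothing to a group whose project never appeared on it. \citet{REH21} brought the making of the ballot into the theory. In their end-to-end model, each agent is aware of some projects and proposes some of these. The proposals are then shortlisted and put to a vote. They study incentives, and leave open how much is lost by shortlisting and what a rule designed for the entire process could achieve. \citet{EHX26} and \citet{FV26} have since asked which proportionality guarantees can hold from end to end.

We answer this question for the approximate core, in a model that isolates the effect of limited awareness. Utilities are additive and every project costs at least a $1/k$ fraction of the budget. Agents follow the prescribed rules and know how everybody values the projects they are aware of. However, they do not know each other's projects, and the cost of what each can propose in one round is bounded by a multiple of the budget. A group may object to the outcome using any projects that anybody knew about. We look for the smallest factor $\alpha$ by which the group's share of the budget must be reduced so that it cannot multiply its members' utilities by more than a fixed $\beta>1$.

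\medskip

Our first result is a process with feedback (Theorem~\ref{thm:upper}). After each round a provisional allocation is announced, and every agent gives more weight to the voters who prefer her proposals to that allocation. With $r$ rounds, and at most one budget's worth of proposals per agent and round, this achieves $\alpha=O(r^2k^{1/(r+1)})$. With $O(\log k)$ rounds it achieves a constant. The bounds do not depend on the numbers of agents and projects or on the range of the utilities. They are asymptotic, with large constants, and we claim neither strategy-proofness nor polynomial running time.

Our second result is a matching impossibility (Theorem~\ref{thm:lower}). Every process with $r$ rounds of simultaneous proposals has $\alpha=\Omega(k^{1/(r+1)})$. This holds even if the process is randomised and the limit on proposals is an arbitrary function of $k$ and $r$. Up to a factor of order $r$, the bound also holds for approval utilities, where it concerns justified representation. With the same loss it holds, for general utilities, when agents propose in a fixed order and see all earlier proposals.

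In this model, then, the best two-stage process loses a factor $\Theta(\sqrt{k})$. No choice of shortlisting and allocation rules avoids this loss, while $\Theta(\log k)$ rounds of proposals reduce it to a constant.

\paragraph{Related work.}
The core was introduced to PB by \citet{FGM16}. When all projects are known, a constant approximation exists \citep{JMW20}. We use this theorem as a black box and also adapt the iterated rounding in its proof. Proportionality has been studied when votes are incomplete or sampled \citep{HKPTW23,Keh26}, and when an oracle searches the whole space of candidates \citep{FGP24} or reports violations \citep{Con26}. In our setting nobody has access to the whole space. \citet{FJKLP25} study the equilibria of games in which proposers choose what to submit.

The closest work technically concerns distributed maximum coverage, where $k$ sets with a large union must be chosen from sets spread over several machines. \citet{IMMM14} prove a lower bound of roughly $\sqrt{k}$ for composable coresets. For $r$ rounds with low communication, \citet{AK18} obtain an $O(rk^{1/(r+1)})$-approximation and a $k^{\Omega(1/r)}$ lower bound, and show that a constant factor needs $\Omega(\log k/\log\log k)$ rounds. Similar trade-offs occur for markets \citep{DNO14} and streaming set cover \citep{CW16}. Coverage algorithms do not give proportionality, since a nearly optimal cover may ignore a fixed fraction of the voters.

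Our lower bound follows the template of \citet{AK18}, which hides one instance among independent decoys, and uses round elimination in the manner of \citet{ANRW15}. What is new is the way utilities are attached to this template, which gives the exact exponent and, for general utilities, the exact order of the number of rounds. Our process is a reweighting scheme in the spirit of \citet{Cla95}. It weights voters rather than projects and keeps their average weight bounded, so that the number of rounds depends on $k$ alone.

\paragraph{Paper outline.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:rule} defines shortlisting with feedback, and Section~\ref{sec:example} gives an example. The guarantees are proved in Section~\ref{sec:upper} and the impossibility in Section~\ref{sec:lower}.

\section{The Model}\label{sec:model}

We take awareness sets from \citet{REH21}. We give the agents additive utilities in place of rankings and allow several rounds of proposals.

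\subsection{Basic Notation and Terminology}

We write $[x]=\{1,\dots,x\}$, and $\log$ has base~2. There is a finite set $\PP$ of conceivable projects, an additive cost function $c$, and a budget limit $b$. For a positive integer $k$, all costs lie between $b/k$ and $b$. We rescale so that
\[ b=k \qquad\text{and}\qquad 1\le c(p)\le k \quad\text{for all } p\in\PP. \]
A set of projects is \emph{feasible} if it costs at most $k$.

Each agent $i\in[n]$ has a utility $u_i(p)\in\{0,1,\dots,U\}$ for each project, and $u_i(T)=\sum_{p\in T}u_i(p)$. If $U=1$ we speak of \emph{approval utilities}. We call $u(p)=(u_i(p))_{i\in[n]}$ the \emph{utility vector} of $p$.

Each agent $j$ also has an \emph{awareness set} $C_j\subseteq\PP$, and we let $\CC=\bigcup_j C_j$. The data $\PP,c,k,n,U$ are public. In addition, agent $j$ knows $C_j$ and the vectors $u(p)$ for $p\in C_j$. Any other project is just a name to her. One may think of a committee of volunteers that has researched its own pile of ideas. Corollary~\ref{cor:panel} shows that it is enough to know the utilities of a random panel.

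\subsection{The Shortlisting and Allocation Stages}

\begin{definition}[Process]
In an \emph{$r$-round process with quota $\lambda$}, each agent $j$ submits in each round a proposal $P_j\subseteq C_j$ with $c(P_j)\le\lambda k$. It may depend on her own knowledge and on everything that is public. After each round, the proposals and the utility vectors of all proposed projects become public. At the end, a feasible set $\pi$ of proposed projects is chosen on the basis of the public information. All choices may be randomised.

In a \emph{sequential} process, the agents move within each round in the order $1,\dots,n$, and each proposal becomes public at once, along with its utility vectors.
\end{definition}

Unless stated otherwise, proposals are simultaneous. The case $r=1$ covers every combination of a shortlisting rule and an allocation rule that uses only the proposals and the agents' preferences over the proposed projects. The truthful proposals of \citet{REH21} respect the quota $\lambda=1$. Some quota is needed for the question to arise, since otherwise everyone could submit all she knows.

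\subsection{End-to-End Proportionality}

\begin{definition}[Approximate Core]
Let $\alpha,\beta\ge1$. A feasible set $\pi$ is in the \emph{$(\alpha,\beta)$-core} if, for every non-empty $T\subseteq\CC$,
\[ \bigl|\{i\in[n] \mid u_i(T)>\beta\, u_i(\pi)\}\bigr| \;<\; \alpha\cdot\frac{c(T)}{k}\cdot n. \]
\end{definition}

The set $T$ may contain projects that were never proposed, and may combine projects known to different agents. With unit costs and approval utilities, the condition for singletons implies that no $\alpha n/k$ agents who approve a common project are all left with nothing. This is justified representation \citep{ABC17}, relaxed by the factor~$\alpha$.

\section{Shortlisting with Feedback}\label{sec:rule}

We first reduce the core to a condition on single projects. We then describe what an agent proposes, and how she reacts to the outcome of a round.

\subsection{Stable Sets}

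An \emph{electorate} is a finite set $V$ of voters with scores $f_v(p)\ge0$. Let $f_v(W)=\max_{p\in W}f_v(p)$, with $f_v(\emptyset)=0$. We write $p\succ_v W$, and say that $v$ prefers $p$ to $W$, if $f_v(p)>f_v(W)$. A set $\pi$ is \emph{$\alpha$-stable} for $V$ if
\[ |\{v\in V\mid p\succ_v\pi\}|\le\alpha\,|V|\,c(p)/k \qquad\text{for all } p\in\CC. \]
This is approximate local stability \citep{AEFLS17}. \citet[Theorem~1]{JMW20} prove that $32$-approximately stable committees exist for all monotone preferences and all additive costs. We need the following special case.

\begin{theorem}[\citealp{JMW20}]\label{thm:jmw}
For every electorate $V$, finite set of projects $Q$ and $B>0$, there is a set $W\subseteq Q$ with $c(W)\le B$ such that each $p\in Q$ is preferred to $W$ by at most $32\,|V|\,c(p)/B$ voters.
\end{theorem}

By replicating voters, the theorem also holds for voters with rational weights.

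An electorate is \emph{admissible} if each score $f_v(p)$ is a publicly known function of $p$ and $u(p)$. Agents can then compute the scores of their own projects and of all proposed ones. The next proposition uses the standard representation of the choice model of \citet{Luce59} by random rankings. We read $0/0$ as $0$.

\begin{proposition}\label{prop:tickets}
There is an admissible electorate for which every $\alpha$-stable set $\pi$ satisfies
\begin{equation}\label{eq:ratio}
\frac1n\sum_{i\in[n]}\frac{u_i(p)}{u_i(p)+u_i(\pi)}\le\alpha\,\frac{c(p)}{k}\qquad\text{for all } p\in\CC\setminus\pi.
\end{equation}
For $\alpha\ge1$ and $\beta>1$, a feasible set satisfying~\eqref{eq:ratio} is in the $(\frac{\alpha\beta}{\beta-1},\beta)$-core.
\end{proposition}

\begin{proof}
Create a voter $(i,\sigma)$ for every agent $i$ and every bijection $\sigma:\PP\times[U]\to[\,|\PP|\cdot U\,]$. Her score for $p$ is $\max\{\sigma(p,x)\mid 1\le x\le u_i(p)\}$, or $0$ if $u_i(p)=0$. Thus $p$ holds $u_i(p)$ tickets and is scored by its best ticket. For $p\notin\pi$, the fraction of bijections $\sigma$ for which $(i,\sigma)$ prefers $p$ to $\pi$ is $u_i(p)/(u_i(p)+u_i(\pi))$. This gives~\eqref{eq:ratio}.

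If $u_i(T)>\beta u_i(\pi)$, then $u_i(T\setminus\pi)>(\beta-1)u_i(\pi)$, and so
\[ \sum_{p\in T\setminus\pi}\frac{u_i(p)}{u_i(p)+u_i(\pi)}\ge\frac{u_i(T\setminus\pi)}{u_i(T\setminus\pi)+u_i(\pi)}>\frac{\beta-1}{\beta}. \]
By~\eqref{eq:ratio}, the left-hand sides sum to at most $\alpha n\,c(T)/k$ over all agents. The second claim follows.
\end{proof}

\subsection{Proposals that Meet Demands}

An agent will assign to each voter a \emph{demand}, the number of good projects that the voter should find in her proposal. For this purpose proposals are multisets, whose members and cost are counted with multiplicity. Given integer demands $d_v\ge1$ and a multiset $P$, call $v$ \emph{short for $p$} if $f_v(p)>0$ and fewer than $d_v$ members $q$ of $P$ have $f_v(q)\ge f_v(p)$.

\begin{proposition}\label{prop:demands}
Let $V$ be an electorate with integer demands $d_v\ge1$ summing to $D$, let $Q\subseteq\PP$, and let $B>0$. There is a multiset $P$ over $Q$ with $c(P)\le B$ such that, for each $p\in Q$, at most $90\,D\,c(p)/B$ voters are short for $p$.
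\end{proposition}

\begin{proof}
Make $\lfloor B\rfloor+1$ copies of every project in $Q$. For a voter $v$, let $X_v$ be a random set that contains each copy independently with probability $1/d_v$. Replace $v$ by voters $(v,X)$, one for each set $X$ of copies, with weight $d_v\Pr[X_v=X]$. The voter $(v,X)$ scores the copies in $X$ as $v$ does and gives all others score $0$. The total weight is $D$. Let $P$ be the set of copies given by Theorem~\ref{thm:jmw} for budget $B$.

Fix $p\in Q$. Since costs are at least $1$, some copy $p'$ of $p$ is not in $P$. Suppose that $v$ is short for $p$. Then $(v,X)$ prefers $p'$ to $P$ whenever $X$ contains $p'$ and avoids the at most $d_v-1$ members of $P$ that $v$ scores at least $f_v(p)$. These voters have total weight at least
\[ d_v\cdot\frac1{d_v}\Bigl(1-\frac1{d_v}\Bigr)^{d_v-1}\ge\frac1e, \]
where $0^0=1$. The total weight preferring $p'$ to $P$ is at most $32Dc(p)/B$, and $32e<90$.
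\end{proof}

\subsection{The Feedback Rule}

\begin{definition}[Feedback Rule]
Let $V$ be an admissible electorate, $0<B\le k$, and let $g,t$ be positive integers. In $\Feedback(V,B,g,t)$, every agent $j$ keeps her own demands $(d_v)_{v\in V}$, initially all equal to $1$. Each round $\tau\in[t]$ has three steps.
\begin{enumerate}
\item Agent $j$ takes a multiset $P_j$ from Proposition~\ref{prop:demands}, applied to $C_j$, her demands and the budget $B/(64g)$. She proposes the projects that occur in it.
\item A \emph{provisional allocation} $W_\tau$ is taken from Theorem~\ref{thm:jmw}, applied to $V$, the projects just proposed and the budget $B$.
\item For each $v$, agent $j$ counts the number $m_v$ of members $q$ of $P_j$ with $q\succ_v W_\tau$, and replaces $d_v$ by $\lceil d_v/2\rceil+g\,m_v$.
\end{enumerate}
\end{definition}

Choices are resolved by a fixed tie-breaking order, so $W_\tau$ is a function of the public information. All proposals respect the quota $\lambda=1$.

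\section{End-to-End Example}\label{sec:example}

This section is informal and no proof depends on it. All projects cost $1$.

First, proposers must look beyond their own taste. Suppose that each agent knows $k$ projects worth $2$ to her alone, and one project worth $1$ to everyone. If all propose their $k$ favourites, then at least $n-k$ agents receive nothing, although a single project would serve them all.

Now let the proposers be informed and well-meaning, and let utilities be approvals. The agents are split at random into groups $S_1,\dots,S_g$ of a large size $s$ and a crowd $Z$ of size $gs$. The budget is $k=g^2/8$. For each $a\in[g]$, one proposer knows a \emph{hidden project}, approved by exactly $S_a$. She also knows very many \emph{decoys}, each approved by a random $s$-subset of $S_a\cup Z$.

She can infer the set $S_a\cup Z$, but not how it splits. All her projects look alike to her, so she will most likely propose only decoys. A decoy serves at most $2s/g$ members of $S_a$ and nobody in the other groups. Hence $k$ decoys leave three quarters of some group with nothing. These are $3n/(8g)$ agents with a common project, which exceeds $n/k$ by a factor of order $\sqrt{k}$.

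A second round helps because the decoys of all proposers serve the crowd. If the provisional allocation covers most of the crowd, then the unserved supporters of her proposals are concentrated in $S_a$. The feedback rule raises their demands, and the hidden project meets these far better than any decoy does.

\section{Guarantees for Shortlisting with Feedback}\label{sec:upper}

We begin with a single run of the feedback rule. Let $K=11520$.

\begin{proposition}\label{prop:feedback}
The provisional allocations of $\Feedback(V,B,g,t)$ satisfy the following for every $p\in\CC$.
\begin{enumerate}
\item[(i)] At most $\bigl(Ktg\,c(p)/B+2g^{-t}\bigr)|V|$ voters prefer $p$ to every $W_\tau$.
\item[(ii)] If $g\ge64$, at most $\bigl(4Kg\,c(p)/B+2g^{-t/8}\bigr)|V|$ voters prefer $p$ to $W_\tau$ for at least $t/2$ indices $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an agent $j$ with $p\in C_j$, and let $D$ be the sum of her demands. In every round, the choice of $W_\tau$ gives
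\[ \sum_{v\in V} m_v\le 32\,|V|\,\frac{c(P_j)}{B}\le\frac{|V|}{2g}. \]
So the update replaces $D$ by at most $(D+|V|)/2+|V|/2$. Since initially $D=|V|$, we always have $D\le2|V|$. By Proposition~\ref{prop:demands}, the number of voters who are short for $p$ with respect to $P_j$ in any one round is therefore at most
\[ 90\cdot2|V|\cdot\frac{64g\,c(p)}{B}=\frac{Kg\,c(p)}{B}\,|V|. \]

Suppose that $p\succ_v W_\tau$ and that $v$ is not short for $p$ in round $\tau$. Then $P_j$ has at least $d_v$ members that $v$ scores at least $f_v(p)$, and she prefers each of them to $W_\tau$. Thus $m_v\ge d_v$, and her demand grows by a factor of at least $g$. In any other round it falls by a factor of at most $2$.

For (i), at most $Ktg\,c(p)|V|/B$ voters are ever short for $p$. Every other voter counted in (i) ends with demand at least $g^t$, and there are at most $2|V|g^{-t}$ such voters.

For (ii), at most $4Kg\,c(p)|V|/B$ voters are short for $p$ in $t/4$ or more rounds. Every other voter counted in (ii) has at least $t/4$ rounds of growth. She ends with demand at least $g^{t/4}2^{-3t/4}\ge g^{t/8}$, and there are at most $2|V|g^{-t/8}$ such voters.
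\end{proof}

With few rounds we can afford to fund all provisional allocations. With $\log k$ rounds this would lose a logarithmic factor. We then fund only a few of them, and repeat for the voters whom these serve badly.

\begin{theorem}\label{thm:upper}
There is an absolute constant $A$ such that the following deterministic processes with quota $1$ exist, for arbitrary additive utilities, awareness sets and costs in $[1,k]$.
\begin{enumerate}
\item[(a)] For every $r\ge1$, an $r$-round process whose outcome satisfies~\eqref{eq:ratio} with $\alpha=A\,r^2k^{1/(r+1)}$.
\item[(b)] A process with at most $17\log k$ rounds whose outcome satisfies~\eqref{eq:ratio} with $\alpha=A$.
\end{enumerate}
In both cases the outcome is in the $(\frac{\alpha\beta}{\beta-1},\beta)$-core for every $\beta>1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tickets}, it is enough to find a feasible $\alpha$-stable set for an arbitrary admissible electorate $V$.

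(a) Let $g=\lceil k^{1/(r+1)}\rceil$, run $\Feedback(V,k/r,g,r)$, and let $\pi=W_1\cup\dots\cup W_r$. This set is feasible. Since $g^{-r}\le g/k$ and $c(p)\ge1$, Proposition~\ref{prop:feedback}(i) shows that it is $(Kr^2+2)g$-stable. Finally, $g\le2k^{1/(r+1)}$.

\medskip

(b) For $h\ge0$, define
\[ x_h=2^{2^h},\qquad \ell_h=4\cdot2^h,\qquad B_h=\frac{k}{x_h\ell_h},\qquad g_h=32x_h,\qquad t_h=\Bigl\lceil\frac{8\log k}{2^h}\Bigr\rceil. \]
Then $\ell_h\le2x_h$, $2^{-\ell_h}=x_h^{-4}$, $g_h\ge64$, $g_h^{t_h/8}\ge k$ and $\sum_h1/x_h\le1$. Let $h^*$ be the least index with $x_{h^*}\ge k$. The process has phases $h=0,\dots,h^*-1$. Phase $h$ has a set $V_h$ of active voters, starting with $V_0=V$.

In phase $h$, run $\Feedback(V_h,B_h,g_h,t_h)$. For $v\in V_h$, let $\theta_v$ be a median of the numbers $f_v(W_1),\dots,f_v(W_{t_h})$. So at least half of them are at least $\theta_v$, and at least half are at most $\theta_v$. For a union $\pi_h$ of $\ell_h$ provisional allocations, put
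\[ V_{h+1}=\{v\in V_h\mid f_v(\pi_h)<\theta_v\}. \]
If the $\ell_h$ indices are drawn independently and uniformly, each $v\in V_h$ lies in $V_{h+1}$ with probability at most $2^{-\ell_h}$. So some choice has $|V_{h+1}|\le x_h^{-4}|V_h|$, and we take the first such choice. As $x_0=2$ and $x_{h+1}=x_h^2$, induction gives
\[ |V_h|\le16\,x_h^{-4}\,|V|. \]

The outcome is $\pi=\bigcup_{h<h^*}\pi_h$. It costs at most $\sum_h\ell_hB_h\le k$. The number of rounds is at most $16\log k+h^*\le17\log k$.

Now fix $p\in\CC$. If $v\in V_h\setminus V_{h+1}$ prefers $p$ to $\pi$, then $f_v(p)>\theta_v$. She therefore prefers $p$ to at least half of the provisional allocations of phase $h$. By Proposition~\ref{prop:feedback}(ii), the number of such voters is at most
\[ \frac{128Kx_h^2\ell_h\,c(p)+2}{k}\,|V_h|\le257Kx_h^3\,\frac{c(p)}{k}\,|V_h|\le\frac{4112K}{x_h}\cdot\frac{c(p)}{k}\,|V|. \]
Moreover, $|V_{h^*}|\le16|V|/k$. Summing over the phases shows that $\pi$ is $(4112K+16)$-stable.
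\end{proof}

The analysis of a project $p\in C_j$ uses nothing about the proposals of agents other than $j$. As long as utilities are reported correctly, an agent who follows the rule secures~\eqref{eq:ratio} for all the projects she knows, whatever the others propose.

We record two extensions. The first reduces what proposers need to know.

\begin{corollary}\label{cor:panel}
Let $m\ge|\CC|$ and $0<\delta<1$. Draw a panel of $q\ge4k\bigl((k+1)\ln(m+1)+\ln(1/\delta)\bigr)$ agents independently and uniformly, and run either process of Theorem~\ref{thm:upper} using only the utilities of the panel. With probability at least $1-\delta$, the guarantees hold for the whole population with $2\alpha$ in place of $\alpha$.
\end{corollary}

\begin{proof}
There are at most $(m+1)^{k+1}$ pairs of a feasible $\pi\subseteq\CC$ and a project $p\in\CC\setminus\pi$. Consider a pair for which the left-hand side of~\eqref{eq:ratio} is $\mu>2\alpha c(p)/k\ge2/k$. By the Chernoff bound, the corresponding average over the panel is at most $\mu/2$ with probability at most $e^{-q\mu/8}\le e^{-q/(4k)}$. With probability at least $1-\delta$ this happens for no such pair. Since the outcome satisfies~\eqref{eq:ratio} for the panel, it then occurs in no such pair.
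\end{proof}

The second extension drops both additivity and the slack $\beta$, for objections that a single agent could have thought of.

\begin{corollary}
Let the $u_i$ be arbitrary monotone set functions with $u_i(\emptyset)=0$. Suppose that each agent knows their values on subsets of her awareness set, and that their values on sets of proposed projects become public. Then, for the numbers of rounds and the factors $\alpha$ of Theorem~\ref{thm:upper}, there are processes with quota $1$ such that $|\{i\mid u_i(T)>u_i(\pi)\}|\le\alpha n\,c(T)/k$ for every $T$ contained in a single awareness set.
\end{corollary}

\begin{proof}
Treat non-empty sets of projects as projects, with $V=[n]$ and $f_i=u_i$. Agent $j$ chooses among the subsets of $C_j$, and provisional allocations are chosen among the subsets of the proposed projects. To propose or fund a family of sets, take its union. The union costs at most as much as the family, and every agent values it at least as much as each member of the family. The stability bounds above did not use the upper bound on costs, so they apply unchanged.
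\end{proof}

\section{The Limits of Few Rounds}\label{sec:lower}

We now show that the exponent $1/(r+1)$ and the logarithmic number of rounds are optimal. The construction nests the example of Section~\ref{sec:example} inside itself $r$ times, so that each round can uncover only one layer.

\subsection{The Hard Instances}

Fix $k$, $r$, $\beta$ and an integer $\rho\ge2$, and let $\Gamma=\lfloor\beta k\rfloor+1$. We treat three variants at once. In the \emph{general} variant, let $g=\rho$ and $z=0$. In the \emph{approval} and \emph{sequential} variants, let $g=r\rho$ and $z=\rho$. Let $s$ be an integer that will tend to infinity, and let $M=s^2$.

A random instance of level $t\in\{0,\dots,r\}$ has the voters $N_t=[s(g+z)^t]$ and the proposers $[g]^t$, ordered lexicographically. Each proposer receives an \emph{input}, which describes her projects and their utility vectors. One of her projects is \emph{hidden} and the others are \emph{decoys}. Every project has exactly $s$ \emph{supporters}, that is, voters with positive utility for it.

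At level $0$, the input of the only proposer is a uniformly random \emph{tag} in $[M]$. It is the name of her only project, which is hidden and has utility $1$ for all of $N_0$.

For $t\ge1$, let $U_{t-1}$ be the largest utility that can occur at level $t-1$, and let $\Lambda=\Gamma U_{t-1}$. The proposers $(a,\ell)$ with $\ell\in[g]^{t-1}$ form \emph{team} $a\in[g]$. The instance is drawn in three steps.

\paragraph{Homes and masks.}
Draw injections $\varphi_1,\dots,\varphi_g:N_{t-1}\to N_t$ uniformly, subject to their images $H_1,\dots,H_g$ being disjoint. We call $H_a$ the \emph{home} of team $a$, and let $Z=N_t\setminus\bigcup_aH_a$. Team $a$ gets a \emph{mask} $o_a:N_t\to\mathbb{Z}_{\ge0}$, defined as follows.
\begin{itemize}
\item \emph{General variant.} Draw $\zeta_i\in\{0,\dots,8r-1\}$ uniformly and independently for each $i\in N_t$. Let $o_a(i)=\Lambda^{\zeta_i}$ for $i\notin H_a$, and $o_a(i)=\Lambda^{(\zeta_i+1)\bmod 8r}$ for $i\in H_a$.
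\item \emph{Approval variant.} Let $o_a$ be $1$ on $H_a\cup Z$ and $0$ elsewhere.
\item \emph{Sequential variant.} Let $o_a$ be $\Lambda^a$ on $H_a\cup\dots\cup H_g\cup Z$ and $0$ elsewhere.
\end{itemize}
Write $\supp o_a$ for the set on which $o_a$ is positive. Three properties follow directly.
\begin{enumerate}
\item[(M1)] Given $o_a$, the map $\varphi_a$ is a uniform injection into $\supp o_a$. In the sequential variant this remains true given $\varphi_1,\dots,\varphi_{a-1}$, which determine $o_1,\dots,o_a$.
\item[(M2)] $|\supp o_a|\ge\rho\,|H_a|$.
\item[(M3)] If $i\in H_a$ and $a'\ne a$, then $o_{a'}(i)\le o_a(i)/\Lambda$, unless we are in the general variant and $\zeta_i=8r-1$.
\end{enumerate}
For (M1) in the general variant, note that the exponents in $o_a$ are independent and uniform whatever $\varphi_a$ is. So a voter tends to care most about the team in whose home she lives, yet no single mask reveals a home.

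\paragraph{Inputs.}
Independently for each team $a$, draw a level-$(t-1)$ instance with inputs $X^a=(X^a_\ell)_\ell$, and a uniform index $h_a\in[M]$. The input of proposer $(a,\ell)$ consists of $o_a$ and a list of $M$ entries. Entry $h_a$ is $(X^a_\ell,\varphi_a)$. Every other entry is a fresh, independent \emph{generic entry} $(Y,\psi)$, where $Y$ has the marginal distribution of $X^a_\ell$ and $\psi$ is an independent uniform injection $N_{t-1}\to\supp o_a$.

\paragraph{Projects.}
If entry $h$ of the list is $(Y,\psi)$, then each project $q$ described by $Y$ gives the proposer a project named $(h,q)$. Voter $\psi(i)$ has utility $o_a(\psi(i))\cdot u_i(q)$ for it, and voters outside the image of $\psi$ have utility $0$. The project is hidden if $h=h_a$ and $q$ is hidden in the instance $X^a$.

\medskip

A project of level $t$ is thus named by $t$ indices and a tag. The bounds $U_t$ do not depend on $s$, and they equal $1$ in the approval variant. We write $p_j$ for the hidden project of proposer $j$ and $S_j$ for its set of supporters. The sets $S_j$ are pairwise disjoint, because homes are disjoint at each level.

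Decoys are poor substitutes for hidden projects, in the following sense.

\begin{proposition}\label{prop:decoys}
With probability tending to $1$ as $s\to\infty$, the level-$r$ instance has sets $G_j\subseteq S_j$ with $|G_j|\ge3s/4$, one for each proposer $j$, and sets $R(q)$ with $|R(q)|\le2s/\rho$, one for each decoy $q$, such that
\begin{equation}\label{eq:dominate}
u_i(p_j)\ge\Gamma\,u_i(q)\qquad\text{for all } i\in G_j\setminus R(q).
\end{equation}
\end{proposition}

\begin{proof}
We define the sets by recursion on the level. At level $0$, let $G_j=N_0$. There are no decoys at this level. At level $t$, for $j=(a,\ell)$, let $G_j$ be the image under $\varphi_a$ of the set $G_\ell$ of the instance $X^a$. In the general variant, remove from it the voters with $\zeta_i=8r-1$. For a decoy $q=(h,q')$ of team $a$, let $R(q)=\varphi_a(R(q'))$ if $h=h_a$. Otherwise let $R(q)$ be the set of supporters of $q$ in $H_a$.

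To check~\eqref{eq:dominate}, let $j$ be in team $a$ and let $i\in G_j\setminus R(q)$, so that $i\in H_a$. If $q$ belongs to a team $a'\ne a$, then (M3) gives
\[ u_i(q)\le o_{a'}(i)\,U_{t-1}\le o_a(i)/\Gamma\le u_i(p_j)/\Gamma. \]
If $q=(h,q')$ belongs to team $a$ and $h\ne h_a$, then $u_i(q)=0$. If $h=h_a$, the inequality holds in $X^a$ by induction, and both of its sides are multiplied by $o_a(i)$.

It remains to bound the sizes. Given the injections $\varphi_a$ at all levels, the voters of $S_j$ are removed independently, each with probability at most $r/(8r)=1/8$. So $|G_j|\ge3s/4$ for all $j$ with probability tending to $1$.

Each $R(q)$ is an injective image of a set created at some level by the case $h\ne h_a$. That set is the intersection of $H_a$ with a uniform $s$-subset of $\supp o_a$. By (M2) its expected size is at most $s/\rho$. By Hoeffding's inequality for sampling without replacement, its size exceeds $2s/\rho$ with probability at most $e^{-2s/\rho^2}$. There are only $g^rM^r=g^rs^{2r}$ projects, so a union bound completes the proof.
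\end{proof}

\subsection{Hidden Projects Stay Hidden}

We allow the proposers more than a process would. In a \emph{$t$-round protocol}, each proposer knows her entire input and writes an arbitrary message of $L$ bits on a public board in each round. In the sequential variant the proposers write in order and see all earlier messages. In the other variants they write simultaneously. At the end, a referee who sees the board names at most $k$ tags. Public and private randomness are allowed.

\begin{proposition}\label{prop:hidden}
For every $t$-round protocol on the level-$t$ instance and every proposer $j$, the referee names the tag of $p_j$ with probability at most $k/M+t\,g^{t}\sqrt{L/M}$.
\end{proposition}

\begin{proof}
We use induction on $t$. For $t=0$ the board is empty and the tag is uniform. Let $t\ge1$, and let $j$ be in team $a$. By averaging, we may assume that the protocol is deterministic. We will show that the first messages of team $a$ can be generated without looking at $X=X^a$.

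Let $E$ consist of the injections $\varphi_1,\dots,\varphi_g$ and the masks of level $t$, the index $h_a$, and the inputs of all other teams. Then $X$ is independent of $E$. In the sequential variant, let $O$ consist of $\varphi_1,\dots,\varphi_{a-1}$ and the inputs of teams $1,\dots,a-1$. In the other variants, let $O=o_a$. In every case $O$ is a function of $E$, and it determines $o_a$ and whatever team $a$ sees of other teams during the first round. By (M1), given $O$, the index $h_a$ is uniform and $(X_\ell,\varphi_a)$ is an independent generic entry for member $\ell$ of the team.

The first message of member $\ell$ has the form $m_\ell=F_\ell(O,m_{<\ell},\mathbf{L}_\ell)$. Here $\mathbf{L}_\ell$ is her list, and $m_{<\ell}$ consists of the first messages of the earlier members, which she ignores if messages are simultaneous. Fix values of $O$ and $m_{<\ell}$. Let $\nu_\ell$ be the distribution of $F_\ell(O,m_{<\ell},\mathbf{L})$ when $\mathbf{L}$ has $M$ independent generic entries. Let $\nu_\ell^{h,x}$ be its distribution when entry $h$ is instead fixed to $x$.

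As the entries of $\mathbf{L}$ are independent, their mutual informations with the message sum to at most the entropy of the message, which is at most $L$. Pinsker's and Jensen's inequalities then give, for a uniform $h$ and a generic entry $x$,
\begin{equation}\label{eq:pinsker}
\mathbb{E}_{h,x}\bigl\|\nu_\ell^{h,x}-\nu_\ell\bigr\|_{\mathrm{TV}}\le\sqrt{L/M}.
\end{equation}

We compare two experiments. Both draw $(E,X)$, and then draw the messages $m_\ell$ one after another. The \emph{real} experiment draws $m_\ell$ from $\nu_\ell^{h_a,(X_\ell,\varphi_a)}$, and the \emph{ideal} one draws it from $\nu_\ell$. Both then draw the lists independently of one another: $\mathbf{L}_\ell$ is a list of generic entries, conditioned on entry $h_a$ being $(X_\ell,\varphi_a)$ and on $F_\ell(O,m_{<\ell},\mathbf{L}_\ell)=m_\ell$. If these conditions cannot be met, the list is arbitrary. Finally, both run the rest of the protocol.

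The real experiment has the same distribution as the actual execution. Indeed, given $(E,X)$ the actual lists are independent, and fixing the messages imposes a separate condition on each list.

To compare the two experiments, switch the members from the real to the ideal distribution one at a time, in order. When $\ell$ is switched, the messages $m_{<\ell}$ are already ideal. Given $O$, they are therefore independent of $(h_a,X_\ell,\varphi_a)$. By~\eqref{eq:pinsker}, the switch changes the joint distribution by at most $\sqrt{L/M}$ in total variation. The experiments thus differ by at most $g^{t-1}\sqrt{L/M}$.

The ideal experiment is a $(t-1)$-round protocol on the level-$(t-1)$ instance $X$. The variable $E$ and the messages $m_\ell$ are jointly independent of $X$, so they can serve as public randomness. Member $\ell$ draws her list privately, for which she needs only these and $X_\ell$. Everybody, including the referee, can compute all messages of the other teams from $E$ and the board. So only the messages of team $a$ in rounds $2,\dots,t$ need to be written. The tag of $p_j$ is the tag of the corresponding hidden project in $X$, and the claim follows from the induction hypothesis.
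\end{proof}

\subsection{The Impossibility Theorem}

\begin{theorem}\label{thm:lower}
Let $k$ and $r$ be positive integers, let $\alpha,\beta,\lambda\ge1$, and let $\delta>0$. In each of the following cases, every $r$-round process with quota $\lambda$ has an instance with unit costs and budget $k$ on which its outcome is outside the $(\alpha,\beta)$-core with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Proposals are simultaneous and $\alpha\le k^{1/(r+1)}/20$.
\item[(b)] Proposals are simultaneous and $\alpha\le k^{1/(r+1)}/(50r)$. Here the instance has approval utilities, and the violation consists of at least $\alpha n/k$ agents who approve a common project in $\CC$ and no funded project.
\item[(c)] The process is sequential and $\alpha\le k^{1/(r+1)}/(50r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use the general variant with $\rho=\lfloor k^{1/(r+1)}\rfloor$. Then $\rho\ge20\alpha-1\ge19\alpha$. For (b) and (c), use the approval and the sequential variant, respectively, with $\rho=\lfloor k^{1/(r+1)}/r\rfloor\ge49\alpha$. In all cases $\rho g^r\le k$. So $w=\lceil8k/(\rho g^r)\rceil$ satisfies
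\[ 8k\le w\rho g^r\le9k. \]

Take $w$ independent level-$r$ instances on disjoint sets of voters, with utility $0$ across instances. Their $n=ws(g+z)^r$ voters are the agents. The first $wg^r$ agents act as the proposers, instance by instance and in order. All other agents have empty awareness sets. Let $\PP$ consist of all pairs of a proposer and a name in $[M]^{r+1}$. Every project costs $1$, and projects that nobody is aware of have utility $0$.

A proposal contains at most $\lambda k$ projects. Their names and utility vectors are known to the proposer and can be written with $L=O(s)$ bits, where all parameters other than $s$ are held fixed. The process therefore yields an $r$-round protocol on each of the $w$ instances. The other instances serve as public randomness, and the referee names the tags of the funded projects. Since $M=s^2$, Proposition~\ref{prop:hidden} and a union bound over the proposers show that, with probability tending to $1$, the outcome $\pi$ contains only decoys.

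Suppose that this happens and that the conclusion of Proposition~\ref{prop:decoys} holds in all $w$ instances. The set $R=\bigcup_{q\in\pi}R(q)$ has at most $2ks/\rho$ elements. There are $wg^r\ge8k/\rho$ disjoint sets $S_j$, so one of them meets $R$ in at most $s/4$ agents. For this $j$ we have $|G_j\setminus R|\ge s/2$. By~\eqref{eq:dominate}, each $i\in G_j\setminus R$ satisfies
\[ \beta\,u_i(\pi)\le\frac{\beta k}{\Gamma}\,u_i(p_j)<u_i(p_j). \]
In the approval variant this means $u_i(\pi)=0$.

Finally, $n\le(9ks/\rho)(1+z/g)^r$, and hence
\[ \frac s2\ge\frac{\rho}{18\,(1+z/g)^r}\cdot\frac nk\ge\alpha\,\frac nk. \]
The last step holds in case (a) because $z=0$, and in the other cases because $18(1+1/r)^r<18e<49$. So $T=\{p_j\}$ violates the core condition.

For large $s$, this occurs with probability at least $1-\delta$ over the instance and the randomness of the process. By averaging, it occurs with that probability on some fixed instance.
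\end{proof}

Together with Theorem~\ref{thm:upper}, this gives the announced trade-off.

\begin{corollary}
Fix $\beta>1$ and a quota $\lambda\ge1$, and consider additive utilities and simultaneous proposals. For every fixed $r$, the best $\alpha$ for which an $r$-round process guarantees the $(\alpha,\beta)$-core is $\Theta(k^{1/(r+1)})$. For every sufficiently large constant $\alpha$, the least number of rounds with which the $(\alpha,\beta)$-core can be guaranteed is $\Theta(\log k)$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}(a), any guarantee requires $k^{1/(r+1)}<20\alpha$, that is, $r+1>\log k/\log(20\alpha)$.
\end{proof}

\section{Conclusion}

We have measured the cost of limited awareness for proportionality in PB. Table~\ref{tab:summary} collects the results. Informed and cooperative proposers can fail because the importance of a project depends on whom the other proposals leave unserved. An agent cannot tell this from her own projects. Provisional allocations supply the missing information, and logarithmically many of them are enough.

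\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Utilities & Proposals & Best $\alpha$ for fixed $r$ & Rounds for constant $\alpha$\\
\midrule
Additive & Simultaneous & $\Theta(k^{1/(r+1)})$ & $\Theta(\log k)$\\
Approval & Simultaneous & $\Theta(k^{1/(r+1)})$ & $\Omega\bigl(\frac{\log k}{\log\log k}\bigr)$, $O(\log k)$\\
Additive & Sequential & $\Theta(k^{1/(r+1)})$ & $\Omega\bigl(\frac{\log k}{\log\log k}\bigr)$, $O(\log k)$\\
\bottomrule
\end{tabular}
\caption{Guaranteeing the $(\alpha,\beta)$-core, for fixed $\beta>1$ and any quota $\lambda\ge1$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In the last column, $\alpha$ is a sufficiently large constant.}
\label{tab:summary}
\end{table}

Several questions remain. The last two rows of the table leave a gap of $\log\log k$. Our guarantee against objections that combine the projects of several agents needs $\beta>1$, and we do not know whether the same trade-off holds for $\beta=1$. The hard instances use large and carefully correlated awareness sets, so fewer rounds may suffice when ideas are dealt to reviewing committees at random. Finally, it is open how much of the guarantee survives when proposers pursue their own interests, which was the original concern of \citet{REH21}.

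\end{document}
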